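# Pretraining on a Randomized Expert Does Not Preserve Optimal Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers pretrained to imitate the MASTER algorithm have been claimed to inherit its optimal dynamic regret $\tilde O(\sqrt{JT})$ over $J$ stationary segments. MASTER relies on private coins, and a student trained on independently labelled histories resamples those coins in every round. We prove that this student has regret $T/\mathrm{polylog}(T)$ in a stationary two-armed bandit without noise. No change to the restart tests brings the exponent below $2/3$. We then allow arbitrary scheduling probabilities and any test that rarely raises false alarms, with UCB1 as the base algorithm. A student that is near-optimal with at most one change must suffer regret $\tilde\Omega(\min\{J\sqrt T,J^{1/3}T^{2/3}\})$. Squaring MASTER's probabilities and replacing its tests gives $\tilde O(J\sqrt T)$, which matches this bound for $J\le T^{1/4}$.

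## 1 Introduction

A transformer can be trained to act as a learning algorithm by predicting an expert's actions from interaction histories. Lin et al. (2024) showed that such pretraining imitates the *reduced* expert, which is the conditional law of the expert's action given the history.

Chen, Ito and Imaizumi (2025) apply this approach to non-stationary environments. Their expert is MASTER (Wei and Luo, 2021), which runs a base algorithm on randomly scheduled windows and restarts when it detects a change. They state that the pretrained transformer attains the optimal dynamic regret

$$\tilde O\big(\min\{\sqrt{JT},\ \Delta^{1/3}T^{2/3}+\sqrt T\}\big),\tag{1}$$

where $J$ counts stationary segments and $\Delta$ is the total drift. Their proof compares the transformer with the reduced expert. It then bounds the reduced expert's regret by Wei and Luo's theorem for MASTER (their Appendix D.2).

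These two algorithms can differ. MASTER tosses one coin for each window and keeps to the outcome. If the offline histories are independent of those coins, the reduced expert tosses all of them again in every round. This raises the question: *How much of the rate (1) survives the resampling?*

**Our study.** We analyze the reduced expert itself, so our lower bounds persist with unlimited data and exact approximation. Table 1 lists the rates. Our contributions are the following.

1. *Nearly linear regret.* Reduced MASTER has regret $T/\mathrm{polylog}(T)$ in a stationary bandit, with UCB1, LinUCB or Thompson Sampling as its base. Thus (1) fails for pretraining on independently labelled histories.
2. *A tight bound for all restart mechanisms.* With MASTER's scheduling probabilities, the best possible stationary regret is $\tilde\Theta(T^{2/3})$.
3. *A lower bound for all scheduling probabilities.* With UCB1, no choice of probabilities and no sound stationarity test recovers $\tilde O(\sqrt{JT})$ for unknown $J$.
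4. *A matching construction.* Squared probabilities give $\tilde O(J\sqrt T)$, and a rescaling gives $\tilde O(\sqrt{JT})$ when $J$ is known.

| Algorithm | Regret |
|---|---|
| MASTER (Wei and Luo, 2021) | $\tilde O(\sqrt{JT})$ |
| Reduced MASTER (Theorem 1) | $\tilde\Theta(T)$ at $J=1$ |
| Reduced, same probabilities, best restart mechanism (Theorem 3) | $\tilde\Theta(T^{2/3})$ at $J=1$ |
| Reduced, any probabilities, sound test, near-optimal for $J\le2$ (Theorem 4) | $\tilde\Omega(\min\{J\sqrt T,J^{1/3}T^{2/3}\})$ |
| Reduced, squared probabilities, per-arm test (Theorem 5) | $\tilde O(J\sqrt T)$ |

*Table 1: Dynamic regret with two arms, UCB1 as the base algorithm, and unknown $J$.*

### 1.1 Related Works

**In-context reinforcement learning.** Algorithm distillation (Laskin et al., 2023) trains on the actions that the expert actually took. Lin et al. (2024) also allow an expert to label histories produced by another algorithm, and Chen et al. (2025) adopt that setup. The survey of Run and Ding (2026) restates the non-stationary guarantee.

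**Experts with hidden variables.** Imitation averages over information that the student cannot see (Weihs et al., 2021). Ortega et al. (2021) and Swamy et al. (2022) study hidden information about the environment. Our expert has no such information and hides only its coins. Kuhn's theorem (1953) says that averaging coins under their *posterior* preserves behavior. Resampling too often is also known to damage exploration by Thompson Sampling in MDPs (Russo et al., 2018). We are not aware of earlier regret bounds for resampled window schedulers.

**Non-stationary bandits.** Auer et al. (2019) and Wei and Luo (2021) adapt to unknown $J$ through randomly timed runs of consecutive exploration. Theorem 4 shows that resampling removes this ability. Exp3.S (Auer et al., 2002) already has the dependence on $J$ and $T$ in Theorem 5. The purpose of that theorem is to attain it within the class covered by our lower bound. Gerogiannis et al. (2024) show that MASTER's tests do not fire at practical horizons, which is a separate issue from its asymptotic rate.

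### 1.2 Notation

We write $[T]=\{1,\dots,T\}$ and use $\log$ for the natural logarithm. The letter $C$ denotes an absolute constant, and tildes hide logarithmic factors. Throughout, $T$ exceeds a sufficiently large absolute constant.

## 2 Problem Setup

### 2.1 Learning Setup

We consider $A$-armed bandits, the single-state case of the model of Chen et al. An environment fixes in advance a reward distribution on $[0,1]$, with mean $\mu_t(a)$, for each round $t$ and arm $a$. Rewards are independent. The history is $D_t=((a_s,r_s))_{s\le t}$, and an algorithm draws $a_t\sim\mathsf{alg}(\cdot\mid D_{t-1})$. Its dynamic regret is

$$\mathfrak R_{\mathsf{alg}}(T)=\mathbb E\sum_{t=1}^T\big(\max_a\mu_t(a)-\mu_t(a_t)\big).$$

We set $J=1+\#\{t:\mu_t\ne\mu_{t+1}\}$ and $\Delta=\sum_t\|\mu_t-\mu_{t+1}\|_\infty$. An environment is stationary if $J=1$.

### 2.2 Window Scheduler and Restart Mechanism

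**Base algorithm.** A base algorithm maps a list of action–reward pairs to a possibly random recommendation and an auxiliary value $\tilde r$.

UCB1 with parameter $\beta\ge1$ gives arm $a$ the index $\hat\mu(a)+\sqrt{\beta/N(a)}$, using the sample mean and count in its list. An unseen arm has infinite index. It recommends the arm of largest index, with ties going to the highest-numbered arm. Its value $\tilde r$ is the largest index, truncated at $1$.

**Window scheduler.** Time is divided into blocks. A block of order $n$ has $2^n$ rounds unless it is cut short. For $g=2^m\le2^n$, its *$g$-intervals* are its consecutive pieces of length $g$.

When a $2^m$-interval begins, an independent coin *schedules* it with probability $p_{n,m}$, where $p_{n,n}=1$. Each scheduled interval receives an instance of the base algorithm with an empty list. In each round, the instance of the shortest scheduled interval containing that round is *active*. It makes the recommendation, and the round's action–reward pair is appended to its list only.

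**Restart mechanism.** After each round, the expert may raise an *alarm* based on everything that has happened so far. An alarm ends the block and discards its instances.

**MASTER.** Let $\rho$ be non-increasing with $t^{-1/2}\le\rho(t)\le ct^{-1/2}$. For the usual base algorithms, $c$ is polylogarithmic in $T$. MASTER uses

$$p_{n,m}=\rho(2^n)/\rho(2^m)\ \ge\ 2^{(m-n)/2}/c.\tag{2}$$

The first block, and each block after an alarm, has order $0$. Otherwise the order increases by one.

We need only the second of MASTER's two tests. It raises an alarm at the $s$-th round of a block if

$$\sum_{\tau\text{ in the block so far}}(\tilde r_\tau-r_\tau)\ \ge\ 18(\log_2T+1)(\log T)\,s\rho(s),\tag{3}$$

where $\tilde r_\tau$ comes from the active instance.

### 2.3 Algorithm Induced by Pretraining

A *replay* of a history runs the expert with new coins. In each round it appends the recorded pair $(a_s,r_s)$ to the active list, whatever was recommended. This is how the masking operator $\mathtt{WS}$ of Chen et al. acts on a recorded trajectory.

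**Definition 1 (Reduced expert).** The distribution $\overline{\mathsf{alg}}_E(\cdot\mid D_{t-1})$ is the law of the recommendation at round $t$ in a replay of $D_{t-1}$.

Pretraining draws $N$ independent trajectories from an offline algorithm $\mathsf{alg}_0$ and labels each round with a recommendation $\bar a_t$ from a replay. It returns

$$\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{i=1}^N\sum_{t=1}^T\log\mathsf{alg}_\theta(\bar a_t^i\mid D_{t-1}^i),$$

where $\Theta$ is a finite class, as in Chen et al. The conditional law of a label is $\overline{\mathsf{alg}}_E$ for every choice of $\mathsf{alg}_0$.

## 3 Main Result

### 3.1 Preparation

We call an algorithm an *$\varepsilon$-imitator* if

$$\mathsf{alg}(a\mid D)\ge e^{-\varepsilon}\,\overline{\mathsf{alg}}_E(a\mid D)\qquad\text{for all }a,D.$$

This is one side of the approximation guarantee in Theorem 5 of Chen et al. The two trajectory laws are then within $\varepsilon T$ in total variation. For $\varepsilon\le T^{-2}$, their regrets therefore differ by at most $1$.

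Let $\mathcal E$ be the stationary environment in which arm 1 always pays $1/2$ and arm 2 always pays $0$.

**Assumption 1 (Base algorithm).** On every list of observations from $\mathcal E$, the base algorithm returns $\tilde r\ge1/2$. If the list contains no play of arm 2, it recommends arm 2 with probability at least $\gamma>0$.

The standard base algorithms satisfy this assumption.

- UCB1 does so with $\gamma=1$.
- For LinUCB, take features $e_1,e_2$, ridge parameter $1$ and width $\alpha\ge1$. After $k$ plays, arm 1 has index $(1-x^2)/2+\alpha x\in[1/2,\alpha]$, where $x=(k+1)^{-1/2}$. The unseen arm has index $\alpha$. Thus $\gamma=1/2$ works for both LinUCB and its softmax version.
- For Thompson Sampling, take standard Gaussian priors, a Gaussian likelihood and the auxiliary value of UCB1. Then $\gamma=0.15$ works: arm 1's draw is at most $1/2$ with probability at least $1/2$, and arm 2's exceeds $1/2$ with probability above $0.3$.

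**Definition 2 (Soundness).** A restart mechanism is *sound* if, in every stationary environment, a replay of the trajectory generated by $\overline{\mathsf{alg}}_E$ raises an alarm with probability at most $T^{-2}$.

### 3.2 Regret Bounds

**Theorem 1.** *Let the expert be MASTER with a base algorithm satisfying Assumption 1. In $\mathcal E$, every $1$-imitator, including $\overline{\mathsf{alg}}_E$ itself, satisfies*

$$\mathfrak R(T)\ \ge\ \frac{\gamma^2\,T}{Cc^4\log^6T}-1.$$

The failure occurs even when the training histories come from the very policy being learned.

**Corollary 2.** *In the setting of Theorem 1, let $\mathsf{alg}_0=\overline{\mathsf{alg}}_E$, and let the distribution of training environments give $\mathcal E$ mass at least $1/T$. Suppose $\Theta$ contains a $T^{-3}$-imitator. Then almost surely, for all sufficiently large $N$, the regret of $\mathsf{alg}_{\hat\theta}$ in $\mathcal E$ obeys the lower bound of Theorem 1.*

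Theorem 1 involves false alarms. Removing them does not restore the optimal rate.

**Theorem 3.** *Suppose the inequality in (2) and Assumption 1 hold. For any restart mechanism, and any rule that selects block orders with $2^n\le2T$ based on the past, every $1$-imitator has regret at least $(\gamma T/c)^{2/3}/C-1$ in $\mathcal E$.*

*Conversely, take one block of order $n=\lceil\log_2T\rceil$, probabilities $2^{(m-n)/2}$, no alarms, and UCB1 with $\beta=2\log(AT)$. The reduced expert has regret $O(A\beta^{1/3}T^{2/3})$ in every stationary environment.*

This also covers the version with a fixed block length in Appendix E.1 of Chen et al. Next we allow the scheduling probabilities to change as well.

**Theorem 4.** *Consider two arms, UCB1 with $\beta\ge\log T$, arbitrary probabilities $p_{n,m}$, and any sound restart mechanism. Until the first alarm, let the blocks have orders $0,1,2,\dots$, or let one block cover $[T]$. After the first alarm the expert may behave arbitrarily.*

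*Suppose $\overline{\mathsf{alg}}_E$ has regret at most $\Lambda\sqrt T$ in every environment with at most one change, where $\Lambda\ge1$ and $\beta\Lambda\le T^{1/50}$. Put $\Gamma=(\beta\Lambda)^6$. For every integer $J\in[\Gamma^2,T/\Gamma^2]$, some environment with at most $J$ segments gives*

$$\mathfrak R_{\overline{\mathsf{alg}}_E}(T)\ \ge\ \frac{\min\{J\sqrt T,\ J^{1/3}T^{2/3}\}}{256\,\Gamma}.$$

For polylogarithmic $\beta$ and $\Lambda$, this exceeds (1) by a polynomial factor at every $J=T^a$ with $0<a<1$. At $J=T^{1/4}$, the exponents are $3/4$ and $5/8$.

For the upper bound, set $n=\lceil\log_2T\rceil$ and $\lambda=3\log(AT)$, and fix a power of two $H\le2^n$. All blocks have order $n$, the base algorithm is UCB1 with $\beta=6n\lambda$, and

$$p_{n,m}=\min\{1,\,2^m/H\}.$$

Let $N_a(I)$ count the plays of arm $a$ in an interval $I$. We use a per-arm test in the spirit of Auer et al. (2019). It raises an alarm as soon as no $\nu\in[0,1]^A$ satisfies

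$$\Big|\sum_{\tau\in I:\,a_\tau=a}(r_\tau-\nu(a))\Big|\le\sqrt{\lambda N_a(I)}\tag{4}$$

for all arms $a$ and all intervals $I$ in the elapsed part of the block.

**Theorem 5.** *This restart mechanism is sound, and in every environment*

$$\mathfrak R_{\overline{\mathsf{alg}}_E}(T)=O\Big(A\log^2(AT)\,\big(T/\sqrt H+J\sqrt H\big)\Big).$$

For $H=2^n$, the probabilities are the squares of $2^{(m-n)/2}$ and the regret is $\tilde O(J\sqrt T)$. This expert satisfies the hypotheses of Theorem 4, so that theorem is tight up to logarithms for $J\le T^{1/4}$. If $J$ is known, taking $H$ near $T/J$ gives $\tilde O(\sqrt{JT})$.

## 4 Proof Outline

Two lemmas describe how a reduced expert explores. Appendix B derives the theorems from them, and Appendix C proves them.

### 4.1 Repeated Requests for Exploration

When MASTER runs, a new instance asks for an unseen arm and is obeyed at once. In a replay, the request usually goes unanswered, so the instance repeats it throughout its window.

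**Lemma 6.** *Suppose Assumption 1 holds. Let $g=2^m$, $t+2g-1\le T$ and $p\in[0,1]$, and let $D_{t-1}$ be a history from $\mathcal E$. Suppose that in every replay, the order $n$ of the block containing $t$ satisfies $n<m$ or $p_{n,m}\ge p$. Given $D_{t-1}$, a $1$-imitator plays arm 1 in all of the next $2g$ rounds with probability at most $\exp(-\gamma gp/e)$.*

In a block of length $B$, MASTER has $p\approx\sqrt{g/B}$. The student therefore plays the bad arm about once every $B^{1/3}$ rounds. Test (3) tolerates only $\tilde O(\sqrt B)$ such plays, so replays restart before their blocks exceed polylogarithmic length.

### 4.2 Limits on Consecutive Exploration

Suppose the blocks are determined by the history alone. The reduced expert can then be realized by drawing an independent schedule $\omega_t$ for the current block at each round $t$. For a block of order $n$, define

$$w(g)=1-\prod_{2^m\le g}(1-p_{n,m}).$$

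This is the probability that a given round lies in a scheduled interval of length at most $g$. Call a play of arm $a$ *$K$-exploratory* if the recommending instance holds fewer than $K$ samples of $a$.

**Lemma 7.** *Let $G\le2^n$ be a power of two and $K\ge1$ an integer. Suppose arm $a$ has already been played at least $2K$ times in the current $G$-interval. Given the history, the next play is a $K$-exploratory play of $a$ with probability at most $3w(G/2)$. Consequently, the expected number of such plays in any $G$-interval is at most*

$$2K+3G\,w(G/2).\tag{5}$$

In Theorem 4, low stationary regret forces $w$ to be small, while low regret after one change forces regular sampling of the bad arm. Lemma 7 then confines rapid exploration to predictable times. The adversary hides short improvements of the bad arm elsewhere.

## 5 Conclusion

A regret guarantee for a randomized expert need not hold for the policy learned from its labels. For MASTER, the gap is nearly as large as possible. Squared probabilities and a per-arm test recover $\tilde O(\sqrt T)$ regret per change, but no scheduler in the class of Theorem 4 recovers optimal adaptation to an unknown number of changes.

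## Appendix A. Limitation and Discussion

**Source of the labels.** Our lower bounds require the expert's coins to be independent of the recorded history. This includes relabelling the student's own trajectories. If the labels are the actions of the same run that produced the history, the chain rule shows that their conditional law reproduces the expert's trajectory law. Our bounds do not apply in that case, or when the labelling expert reads its coins from the input tokens.

**Transformers.** Theorem 1 applies to every imitator, however it generates random numbers internally. It does not say that transformers cannot represent a good policy. Theorem 5 analyzes a target policy, and we do not construct a transformer for it.

**Range of the bounds.** The logarithmic factors make Theorem 1 an asymptotic statement. Theorem 4 concerns UCB1 and excludes deliberate restarts in stationary environments. We do not know whether it is tight for $J>T^{1/4}$, or whether a reduced scheduler can attain the $\Delta$-dependent part of (1) alone.

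## Appendix B. Proofs in Section 3

We use the following form of the Azuma–Hoeffding inequality. Fix a set of rounds, an arm and an integer $k\ge1$. The probability that the arm is played at least $k$ times in that set, and that its first $k$ centered rewards there sum to at least $x$ in absolute value, is at most

$$2\exp(-2x^2/k).\tag{6}$$

When the blocks are deterministic, this applies to the active list at round $t$ after conditioning on $\omega_t$, since $\omega_t$ is independent of $D_{t-1}$.

### B.1 Proof of Theorem 1

Let $\kappa$ be the least power of two with $\kappa\ge18c(\log_2T+1)\log T$. The threshold in (3) is then at most $\kappa\sqrt s$. Let $g$ be the least power of two with $g\ge(8ec\kappa\log T/\gamma)^2$, and put $B=16\kappa^2g^2$. Call a history *dense* if it has no $2g$ consecutive plays of arm 1.

On a dense history, no replay starts a block longer than $B$. To do so, it would have to complete a block of length $B$ without an alarm. By Assumption 1, every round of that block adds a nonnegative amount to the left side of (3). Each of its at least $B/(2g)$ plays of arm 2 adds at least $1/2$. The sum thus reaches $B/(4g)=\kappa\sqrt B$, which raises an alarm.

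By (2), Lemma 6 therefore applies after every dense history with

$$p=\frac{\sqrt{g/B}}{c}=\frac1{4c\kappa\sqrt g}.$$

The probability that the next $2g$ plays are all arm 1 is at most $\exp(-\gamma\sqrt g/(4ec\kappa))\le T^{-2}$.

The first such run must begin after a dense history. A union bound shows that $D_T$ is dense with probability at least $1-1/T$. A dense trajectory has regret at least $\frac12\lfloor T/(2g)\rfloor$, and $g=O(c^4\log^6T/\gamma^2)$. ∎

### B.2 Proof of Corollary 2

Since $\mathsf{alg}_0=\overline{\mathsf{alg}}_E$, the chain rule shows that the population objective is a constant minus

$$\mathbb E_{\text{environment}}\ \mathrm{KL}\big(\mathbb P_{\overline{\mathsf{alg}}_E}\,\|\,\mathbb P_{\mathsf{alg}_\theta}\big).$$

For a $T^{-3}$-imitator, this quantity is at most $T^{-2}$. Because $\Theta$ is finite, the strong law of large numbers implies that $\hat\theta$ is eventually a population maximizer. Its divergence in $\mathcal E$ is then at most $1/T$.

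By Pinsker's inequality, its trajectory is dense with probability at least $1-1/T-(2T)^{-1/2}\ge1/2$. The bound follows as in B.1. ∎

### B.3 Proof of Theorem 3

**Lower bound.** Let $g$ be the least power of two with $\gamma g\sqrt{g/(2T)}\ge ec$, so $g=O((c/\gamma)^{2/3}T^{1/3})$. Apply Lemma 6 with $p=\sqrt{g/(2T)}/c$. Each stretch of $2g$ rounds in $[T]$ contains a play of arm 2 with probability at least $1-1/e$. The regret is therefore at least $\frac14\lfloor T/(2g)\rfloor$.

**Upper bound.** By (6) and a union bound, with probability at least $1-1/T$, every sample mean used in a recommendation is within $\sqrt{\beta/N(a)}$ of its true mean. On this event, every play of an arm with gap $\eta>0$ is $K$-exploratory for $K=\lfloor4\beta/\eta^2\rfloor+1$.

Here $w(G/2)\le3\sqrt{G/T}$. By (5), the expected number of such plays is $O(KT/G+\sqrt{GT})$ for any power of two $G\le T$. If $K\le T$, choose $G$ within a factor of two of $K^{2/3}T^{1/3}$ to obtain $O(K^{1/3}T^{2/3})$. The same bound is trivial if $K>T$. Multiply by $\eta$ and sum over the arms. ∎

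### B.4 Proof of Theorem 4

All $o(1)$ terms below are uniform over the permitted parameters.

Write $\pi=\overline{\mathsf{alg}}_E$, and let $\pi_0$ be the reduced expert with alarms disabled. Their replays agree until an alarm occurs. By soundness and a sum over rounds, their trajectory laws differ by at most $1/T$ in total variation in every stationary environment. Hence $\pi_0$ has stationary regret at most $2\Lambda\sqrt T$.

Some block of $\pi_0$ has an initial stretch inside $[T]$ whose length $L\ge T/4$ is a power of two. We call this stretch *the block*. We treat the shortest scheduled interval covering all of it as having length $L$, so $w(L)=1$. Put $K=\lceil128\beta\rceil$.

**Step 1. Stationary regret bounds $w$.** We claim that every power of two $g\le L$ satisfies

$$w(g)\le\frac1g+\frac{96^2\Lambda^2g}{T}.\tag{7}$$

Let $x=gw(g)$. We may assume $x\ge1$. Give the arms deterministic rewards $1/2$ and $1/2-\eta$, where $\eta=1/(2\sqrt x)$. An instance with sample counts $N_2\le x$ and $N_1\ge4N_2$ recommends arm 2. This is immediate for $N_2=0$, and otherwise follows from $\frac12\sqrt{\beta/N_2}\ge\eta$.

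Fix a $g$-interval $Q$ and a trajectory with $X$ plays of arm 2 in $Q$. In one replay, instances of length at most $g$ are active for $x$ rounds of $Q$ in expectation. All these instances lie inside $Q$.

Suppose $X\le x$. If such an instance receives $k$ plays of arm 2 in total, it can recommend arm 1 only while its list has fewer than $5k$ entries. Together these instances therefore recommend arm 1 at most $5X$ times, which gives

$$\sum_{t\in Q}\pi_0(2\mid D_{t-1})\ge x-5X.$$

This inequality also holds when $X>x$. Taking expectations under $\pi_0$ yields $\mathbb EX\ge x/6$. Summing over $Q$ gives $L\sqrt x/(12g)\le2\Lambda\sqrt T$, and (7) follows.

**Step 2. One change forces frequent sampling.** Let $g_*$ be the least power of two with $g_*w(g_*)\ge1$. In $\mathcal E$, every play of arm 2 by $\pi_0$ is $K$-exploratory. Since $w(g_*/2)<2/g_*$, (5) bounds the expected number of these plays in a $g_*$-interval by $2K+6\le3K$.

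Hence some stretch of $\ell_0=\lfloor g_*/(12K)\rfloor$ rounds has at most $1/4$ expected plays of arm 2. Under $\pi$, this stretch has no such play with probability at least $1/2$.

As in Garivier and Moulines (2011), raise arm 2's reward to $1$ from the start of the stretch onward. The probability of not playing arm 2 in the stretch is unchanged, so the regret is at least $\ell_0/4$. Therefore

$$g_*\le60K\Lambda\sqrt T.$$

**Step 3. Exploration rates have deterministic bounds.** Let $G$ be the least power of two with $G\ge480K^2\Lambda\sqrt T$. Then $8Kg_*\le G\le L/2$ and $G=\Theta(\beta^2\Lambda\sqrt T)$. Number the $G$-intervals of the block $0,\dots,L/G-1$.

Let $\mathcal E'$ be the stationary environment in which arm 1 pays $1/2$ and arm 2 is Bernoulli with mean $1/4$. Under $\pi_0$ in $\mathcal E'$, the following hold with probability $1-o(1)$.

- *Every $G$-interval contains at least $2K$ plays of arm 2.* Given the past, each $g_*$-interval contains one with probability at least $1-(1-w(g_*))^{g_*}\ge1/2$. By Hoeffding's inequality, a given $G$-interval fails with probability at most $e^{-K}$.
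- *Every play of arm 2 is $K$-exploratory.* Otherwise, some active list has at least $K$ samples of arm 2 with mean at least $3/8$. By (6), this has probability at most $2T^2e^{-K/32}\le2T^{-2}$.

Define $\pi_1$ by modifying $\pi_0$ inside the block. It replaces a play of arm 2 by arm 1 if the play is not $K$-exploratory. In intervals $i\ge1$, it also does so if interval $i-1$ had fewer than $2K$ plays of arm 2. In $\mathcal E'$, the laws of $\pi_1$ and $\pi$ are within $o(1)$ in total variation.

For $i\ge1$, let $v_i$ be the largest power of two dividing $i$. Intervals $i-1$ and $i$ lie in a common $2v_iG$-interval. By Lemma 7 and (7), on every history and in every round of interval $i$,

$$\pi_1(2\mid D_{t-1})\le3w(v_iG)\le v_iq,\qquad q:=\frac3G+\frac{3\cdot96^2\Lambda^2G}{T}=\Theta\Big(\frac{\beta^2\Lambda^3}{\sqrt T}\Big).\tag{8}$$

Lemma 7 also bounds the expected number of plays of arm 2 by $\pi_1$ in each $G$-interval by

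$$K':=2K+qG=O(\beta^4\Lambda^4).$$

**Step 4. Construction of the changes.** Let $\ell$ be the largest power of two with

$$\ell\le\min\{\sqrt T,(T/J)^{2/3}\}/\Gamma.$$

The hypotheses give $1\le\ell\le G$ and $q\ell=o(1)$. Divide each interval $i\ge1$ satisfying $v_iq\ell\le1/32$ into *cells* of length $\ell$. Every odd $i$ qualifies, so there are $M\ge T/(8\ell)$ cells. Set

$$\vartheta=\frac{J}{4M}\le\frac{2J\ell}{T}=o(1).$$

Mark each cell independently with probability $\vartheta$. Arm 1 still pays $1/2$. Arm 2 is Bernoulli with mean

- $3/4$ in marked cells,
- $1/4-\vartheta/(2(1-\vartheta))$ in the rest of the block,
- $1/4$ outside the block.

The prior mean in each cell is exactly $1/4$. Only repeated samples from a cell can distinguish it from $\mathcal E'$, as in lower bounds for uniformity testing (Paninski, 2008).

**Step 5. The changes are undetectable.** Let $P_0$ and $P_1$ be the trajectory laws of $\pi_1$ in $\mathcal E'$ and in this random environment. Let $m_t$ be the posterior mean of $\mu_t(2)$ given $D_{t-1}$. Since $m_t\in[3/16,3/4]$, the chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

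$$\mathrm{KL}(P_0\|P_1)\le7\,\mathbb E_{P_0}\sum_{t:\,a_t=2}(m_t-1/4)^2.\tag{9}$$

The posterior factorizes over cells. At the first play of arm 2 in a cell, $m_t=1/4$. Each observation multiplies the odds that the cell is marked by at most $4$. At the $j$-th play, therefore, $|m_t-1/4|\le4^{j-1}\vartheta$.

Let $X$ count the plays of arm 2 in a cell of interval $i$. By (8),

$$P_0(X\ge j)\le P_0(X\ge1)(v_iq\ell)^{j-1}.$$

The probabilities $P_0(X\ge1)$ sum to at most $K'$ over the cells of this interval. Its contribution to the expectation in (9) is thus at most

$$\vartheta^2K'\sum_{j\ge2}(16v_iq\ell)^{j-1}\le32\,\vartheta^2K'v_iq\ell.$$

An interval without cells contributes at most $\vartheta^2K'$. For $i\ge1$ this obeys the same bound, because then $32v_iq\ell>1$. Using $\sum_iv_i\le(L/G)\log_2T$ and $qL/G=O(\Lambda^2)$, we obtain

$$\mathrm{KL}(P_0\|P_1)=O(\vartheta^2\ell K'\Lambda^2\log T)=O(\Gamma J^2\ell^3/T^2)=O(\Gamma^{-2})=o(1).$$

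**Step 6. Regret.** Let $F$ be the event that arm 2 is played at most $J\ell/16$ times in the block. Under $P_0$, the expected number of plays is at most $K'L/G=O(\beta^2\Lambda^3\sqrt T)$. This is $o(J\ell)$, since

$$J\ell\ge\tfrac12\min\{\Gamma\sqrt T,\ \Gamma^{-1/3}T^{2/3}\}\qquad\text{and}\qquad\beta\Lambda\le T^{1/50}.$$

Hence $P_0(F)=1-o(1)$.

Let $Z$ be the likelihood ratio of a trajectory under the random environment and under $\mathcal E'$. It does not depend on the policy. Pinsker's inequality gives $\mathbb E_{P_0}\min\{Z,1\}=1-o(1)$. By Step 3, the probability of $F$ when $\pi$ runs in the random environment is

$$\mathbb E_{\pi,\mathcal E'}[Z\mathbf 1_F]\ \ge\ \mathbb E_{\pi,\mathcal E'}[\min\{Z,1\}\mathbf 1_F]=1-o(1).$$

By Chebyshev's inequality, the number $S$ of marked cells lies in $[J/8,J/3]$ with probability $1-o(1)$. So some fixed marking with $S$ in this range gives $F$ probability at least $1/2$ under $\pi$. That environment has at most $2S+3\le J$ segments.

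On $F$, arm 1 is played at least $J\ell/16$ times in marked cells, and each play costs $1/4$. The regret is at least $J\ell/128$, which proves the theorem. ∎

### B.5 Proof of Theorem 5

Put $R=T/\sqrt H+J\sqrt H$. We may assume $H\ge2n$, since otherwise the bound is trivial. Alarms depend only on the history, so we use the independent schedules $\omega_t$ of Section 4.2, indexed relative to the start of the block.

**Step 1. A good event.** The following three properties hold together with probability $1-O(T^{-2})$.

(a) *Inequality (4), with $\mu_\tau(a)$ in place of $\nu(a)$, holds for all arms and intervals.* By (6), the failure probability is at most $2AT^2e^{-2\lambda}\le T^{-2}$. This proves soundness. It also implies that every block ending in an alarm contains a change, so there are at most $J$ blocks.

(b) *Every active list is a union of at most $6n$ intervals of rounds.* All $H$-intervals are scheduled. The number of scheduled proper subintervals of one is a sum of independent Bernoulli variables with mean $\log_2H\le n$. It reaches $6n$ with probability at most $2^{-6n}$. Take a union bound over $t$.

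(c) For a $G$-interval $Q$ with $G\le H/(2n)$, call $t\in Q$ *clean* if $\omega_t$ schedules $Q$ and none of its proper subintervals. *For every possible block start, every such $Q\subseteq[T]$ has at least $G^2/(4H)-16\log T$ clean rounds.* Rounds are clean independently, with probability at least $(G/H)(1-nG/H)\ge G/(2H)$. The Chernoff bound gives failure probability at most $T^{-4}$ for each of at most $2T^2$ choices.

Work on this event. Remove the last round of each block, at a total cost of at most $J$. For each shortened block, choose $\nu$ satisfying (4), and write $\nu^*=\max_a\nu(a)$ and $\mu_t^*=\max_a\mu_t(a)$. The regret in round $t$ is

$$\big(\nu(a_t)-\mu_t(a_t)\big)+\big(\nu^*-\nu(a_t)\big)+\big(\mu_t^*-\nu^*\big).\tag{10}$$

By (4), (a) and Cauchy–Schwarz, the first term sums to at most $2\sqrt{\lambda AJT}\le\sqrt{\lambda A}\,R$.

**Step 2. The second term.** By (4), (b) and Cauchy–Schwarz, every sample mean in an active list is within $\sqrt{6n\lambda/N(a)}=\sqrt{\beta/N(a)}$ of $\nu(a)$. Let $N_t$ be the number of samples of $a_t$ in the active list. The UCB1 rule gives

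$$\nu^*\ \le\ \text{index of }a_t\ \le\ \nu(a_t)+2\sqrt{\beta/N_t}.\tag{11}$$

Let $Y(a,K)$ count the $K$-exploratory plays of $a$. Since $\nu^*-\nu(a_t)\le1$ as well, the second term sums to at most

$$\sum_a\ \sum_{K\in\{1,2,4,\dots,2^n\}}3\sqrt{\beta/K}\;Y(a,K).$$

For $K\le H$, let $G$ be the largest power of two with $G\le\sqrt{KH}$. The run meets at most $T/G+J$ of the $G$-intervals, and $w(G/2)\le G/H$. By Lemma 7, the expectation of $Y(a,K)$ restricted to the good event is at most

$$2K(T/G+J)+3TG/H\le7\sqrt K\,R.$$

For $K>H$, we have $Y(a,K)\le T\le\sqrt K R$. The second term therefore contributes $O(An\sqrt\beta\,R)$.

**Step 3. The third term.** The change points cut the shortened blocks into at most $2J$ pieces. Consider a piece $I$ on which $\delta:=\mu_t^*-\nu^*$ is positive. It contains a $G$-interval $Q$ with

$$\min\{|I|/4,\ H/(4n)\}\le G\le H/(2n).$$

In a clean round of $Q$, the active list consists of all earlier rounds of $Q$. By (a), the best arm has index at least $\mu_t^*=\nu^*+\delta$, and hence so does $a_t$. The upper bound in (11) forces $N_t\le4\beta/\delta^2$.

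Since $N_t$ counts all earlier plays of $a_t$ in $Q$, there are at most $5A\beta/\delta^2$ clean rounds. Property (c) now gives $G^2/(4H)\le21A\beta/\delta^2$, so $\delta G\le10\sqrt{A\beta H}$. Therefore

$$\delta|I|\le40\sqrt{A\beta H}\,\big(1+n|I|/H\big).$$

Summing over the pieces gives $O(n\sqrt{A\beta}\,R)$.

The complement of the good event contributes $O(1)$. Adding the three terms of (10) and using $n\sqrt\beta=O(\log^2(AT))$ completes the proof. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 6

Extend $D_{t-1}$ by $2g$ copies of the pair $(1,1/2)$, and call the result $D'$. Put $x_s=\overline{\mathsf{alg}}_E(2\mid D'_{s-1})$. Rewards in $\mathcal E$ are deterministic, so the probability in question is at most

$$\prod_{s=t}^{t+2g-1}(1-x_s/e)\le\exp\Big(-\frac1e\sum_{s=t}^{t+2g-1}x_s\Big).$$

The sum is the expected number of recommendations of arm 2 during these rounds in one replay of $D'$.

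In that replay, let $u$ be the first round from $t$ onward that starts a block or a $g$-interval. Then $u\le t+g$. If $u$ starts a block, every instance active in $[u,u+g-1]$ is created at or after $u$.

Otherwise $u$ lies in the same block as $t$, and the $g$-interval starting at $u$ is scheduled with conditional probability at least $p$. When it is scheduled, the same conclusion holds, even if an alarm interrupts it.

Instances created at or after $u$ have seen only arm 1. By Assumption 1, each of their recommendations is arm 2 with probability at least $\gamma$. Thus $\sum_sx_s\ge\gamma gp$. ∎

### C.2 Proof of Lemma 7

Let $Q$ be the current $G$-interval. Call a round *covered* if it lies in an interval shorter than $G$ that $\omega_t$ schedules. Each round is covered with probability $w(G/2)$. All uncovered rounds of $Q$ go to the same instance, that of the shortest scheduled interval containing $Q$.

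Suppose the active instance holds fewer than $K$ samples of $a$. Then either round $t$ is covered, or more than half of the earlier plays of $a$ in $Q$ are covered. The first event has probability $w(G/2)$. By Markov's inequality, the second has probability at most $2w(G/2)$.

This proves the first claim. Counting the first $2K$ plays separately and summing over the rounds of $Q$ gives (5). ∎
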